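\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.4in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newenvironment{claimproof}{\begin{proof}[Proof of claim]}{\end{proof}}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\enumprob}{\textsc{Horn-MSS}$\cdot$\textsc{Enum}}
\newcommand{\anotherprob}{\textsc{Horn-MSS}$\cdot$\textsc{AnotherSol}}

\title{Enumerating the maximal satisfiable subformulas\\
of a single-head Horn expression\\ of bounded directed treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

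\begin{document}

\maketitle

\begin{abstract}
We call a Horn expression single-head if no two of its implications have the
same conclusion; unit clauses and negative clauses are not restricted. Defrain,
Jazeron and Makino's recent hardness proof for the enumeration of maximal
satisfiable subformulas uses such expressions. We prove that, for single-head
expressions whose dependency digraph has bounded directed treewidth, this
enumeration can be done in incremental-polynomial time. In particular, the
chordless cycles of a digraph of bounded directed treewidth can be enumerated
in incremental-polynomial time. In both results, the degree of the polynomial
has to depend on the width unless $\mathsf{FPT}=\mathsf{W}[1]$.
\end{abstract}

\section{Introduction}

A set of clauses of a CNF formula is a \emph{maximal satisfiable subformula}
(MSS) if it is satisfiable and stops being so when any other clause of the
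formula is added. There can be exponentially many of them, so algorithms that
list them are measured against their output. Such an algorithm runs in
\emph{output-polynomial time} if its total time is polynomial in the sizes of
the input and the output. It runs in \emph{incremental-polynomial time} if, for
every $K$, it lists $K$ solutions, or lists them all and stops, within a time
polynomial in $K$ and the input size~\cite{JYP88}.

B\'erczi et al.~\cite{BBC21} and Creignou et al.~\cite{CDOV25} studied this
problem under the name of maximal signatures. Their work left open whether it
is tractable for Horn expressions. Defrain, Jazeron and Makino~\cite{DJM26}
showed that it is not: an output-polynomial time algorithm would imply
$\mathsf{P}=\mathsf{NP}$. The expressions they construct are rather special.
Each variable is the conclusion of only one implication, a property we call
\emph{single-head}, so the implications are entirely described by a digraph.
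Apart from a few obvious solutions, the MSS of these expressions correspond to
the chordless directed cycles of that digraph (Lemma~\ref{lem:cycles}). Their
proof thus also shows that chordless cycles of digraphs are hard to enumerate.
Meiburg~\cite{Mei22} had discussed this question in connection with feedback
vertex set solvers. For undirected graphs, an output-polynomial time algorithm
was given by Uno and Satoh~\cite{US14}.

The digraph of~\cite{DJM26} consists of long cycles tied together by many
cycles of length two. This suggests asking how tangled the cycles of a
single-head expression must be for the problem to become hard. The standard
measure of this is the directed treewidth of Johnson, Robertson, Seymour and
Thomas~\cite{JRST01}. Bounding it is much less restrictive than bounding the
treewidth of the incidence graph, for which enumeration follows from results on
monadic second-order logic~\cite{Cou09}. All acyclic digraphs have directed
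treewidth zero, and problems on chordless paths are already hard on
them~\cite{DGG23}. Likewise, deciding whether a given vertex lies on a
chordless cycle is $\mathsf{NP}$-complete in directed treewidth one, as we
recall at the end of the paper.

We show that the MSS of single-head Horn expressions of bounded directed
treewidth can nevertheless be enumerated in incremental-polynomial time, and
hence so can the chordless cycles of digraphs of bounded directed treewidth.
The exponent is linear in the width. We also show that it cannot be made
independent of the width unless $\mathsf{FPT}=\mathsf{W}[1]$.

The algorithm handles negative clauses one at a time, following Lawler, Lenstra
and Rinnooy Kan~\cite{LLR80}. Its core is a dynamic program on systems of
paths, as in~\cite{JRST01}, that keeps representative partial solutions in the
spirit of Monien~\cite{Mon85}. The obstacle is that arbitrarily many arcs, all
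of them potential chords, may cross a cut of the decomposition. We overcome it
by using the solutions already found. A cycle that has not been found yet
departs at some point from all those that have, and there are only polynomially
many ways to do so. It turns out to be enough to record one such departure for
each vertex guarding the cut.

\section{Preliminaries}

A \emph{Horn expression} is a finite set of clauses of three kinds:
\emph{facts} $(v)$, \emph{implications} $A\to v$ with a non-empty
\emph{premise} $A$ and a \emph{conclusion} $v\notin A$, and \emph{negative
clauses}, which are non-empty and have no positive literal. A variable is
\emph{derivable} if forward chaining from the facts reaches it. An expression
is satisfiable if and only if each negative clause contains a variable that is
not derivable. We write $|\phi|$ for the total length of $\phi$. A
\emph{correction set} of $\phi$ is a set $M$ of clauses such that
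$\phi\setminus M$ is satisfiable. The inclusion-wise minimal correction sets
(MCS) are the complements of the MSS, and can be recognized in polynomial time.

We keep the problem names of~\cite{DJM26}.

\medskip\noindent
\begin{tabular}{@{\hspace{1.5em}}ll}
\multicolumn{2}{@{\hspace{1.5em}}l}{\enumprob}\\
\textbf{Input:} & a Horn expression $\phi$.\\
\textbf{Output:} & every MSS of $\phi$, once.
\end{tabular}

\medskip\noindent
\begin{tabular}{@{\hspace{1.5em}}ll}
\multicolumn{2}{@{\hspace{1.5em}}l}{\anotherprob}\\
\textbf{Input:} & a Horn expression $\phi$ and a list $\cS$ of distinct MSS of $\phi$.\\
\textbf{Question:} & does $\cS$ miss an MSS of $\phi$?
\end{tabular}

\medskip
An expression is \emph{single-head} if its implications have distinct
conclusions. The term is borrowed from Liberatore~\cite{Lib20}, but here it
only concerns implications: a variable may have both a fact and an implication.
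We refer to the implication concluding $v$, if there is one, as \emph{the
implication of $v$}. The \emph{dependency digraph} $G(\phi)$ has the variables
as vertices, and an arc from the conclusion of each implication to each
variable of its premise.

Walks, paths and cycles are directed, and cycles may have length one or two. A
path or a cycle is \emph{chordless} if its vertices span no other arc, and we
then identify it with its vertex set. The chordless cycles are exactly the
inclusion-wise minimal vertex sets that are not acyclic.

Given a digraph $D$ with no loops and no sinks, let $\phi(D)$ consist of the
fact $(v)$ and the implication $N^+(v)\to v$ for every vertex $v$, and of the
negative clause on all vertices. It is single-head, and $G(\phi(D))=D$. The
expressions of~\cite{DJM26} have this form.

\begin{lemma}\label{lem:cycles}
The MCS of $\phi(D)$ are the negative clause alone, the pairs
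$\{(v),\,N^+(v)\to v\}$, and the sets $\{(v):v\in C\}$ where $C$ is a chordless
cycle of $D$.
\end{lemma}

\begin{proof}
Consider the assignment whose set of false variables is $X$. If $X$ is empty,
it violates only the negative clause. Otherwise it violates the facts of $X$
and the implications of the sinks of $D[X]$. Taking $X=\emptyset$, $X=\{v\}$
and $X=C$ shows that the listed sets are correction sets. As a non-empty
digraph has a sink or a chordless cycle, every correction set contains a listed
set. Finally, no listed set contains another.
\end{proof}

We need little about directed treewidth. It does not increase under taking
subgraphs, and it is at most the size of any feedback vertex set. Moreover, if
$G$ has directed treewidth at most $w$, then:
\begin{itemize}
\item[$(*)$] for every set $W$ of vertices, there is a set $Y$ of at most $w+1$
vertices such that no strong component of $G-Y$ contains more than half of $W$.
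\end{itemize}
Indeed, if $(*)$ fails, then mapping each $Y$ to the component that contains
more than half of $W$ is a haven of order $w+2$. By~\cite{JRST01}, a digraph
with such a haven has directed treewidth at least $w+1$.

Say that $Z$ \emph{guards} $U$ if every walk that starts and ends in $U$ and
avoids $Z$ is contained in $U$. The two sets may intersect. A
\emph{$k$-decomposition} of $G$ is a rooted binary tree of vertex sets, each
given with a guard of size at most $k$, in which the root is $V(G)$, the leaves
are singletons, and each inner node is the disjoint union of its two children.
The next lemma is a binary version of the construction in~\cite{JRST01}.

\begin{lemma}\label{lem:decomposition}
Given an $n$-vertex digraph $G$ of directed treewidth $w$, one can compute a
$(3w+4)$-decomposition of $G$ in time $n^{O(w+1)}$.
\end{lemma}

\begin{proof}
We split sets into sequences of \emph{pieces}, and make the tree binary by
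taking the unions of initial segments of each sequence as nodes. First split
$V(G)$ into its strong components, in topological order. These pieces and their
initial unions are guarded by $\emptyset$. A singleton guards itself. It
remains to split a set $U$ with $|U|\geq 2$ that is a strong component of $G-Z$
for some $Z$ with $|Z|\leq 2w+2$. Note that $Z$ guards $U$.

Pick $v\in U$, let $W=Z\cup\{v\}$, and find $Y$ as in $(*)$ by exhaustive
search. The pieces are the strong components of $G[U]-(Y\cup\{v\})$ in
topological order, followed by the vertices of $U\cap(Y\cup\{v\})$ as
singletons. A walk with ends in $U$ that avoids $W\cup Y$ stays in
$U\setminus(Y\cup\{v\})$, where it respects the topological order. So
$W\cup Y$, which has size at most $3w+4$, guards all initial unions.

Let $U'$ be a piece of the first kind. It is a strong component of
$G-(W\cup Y)$. Let $L$ be the strong component of $G-Y$ containing it, and let
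$Z'=Y\cup(L\cap W)$. Then $|Z'|\leq (w+1)+\lfloor(2w+3)/2\rfloor=2w+2$. The
strong component of $G-Z'$ containing $U'$ lies in $L$, hence avoids $W\cup Y$,
hence equals $U'$. We may therefore continue with $U'$ and $Z'$. As $w$ is not
given, we try the values $0,1,\dots$ until the construction succeeds.
\end{proof}

\section{The algorithm}

\begin{theorem}\label{thm:main}
There is an algorithm that, given a single-head Horn expression $\phi$ and an
integer $K\geq1$, returns $K$ distinct MSS of $\phi$, or all of them if there
are fewer. It runs in time $(|\phi|+K)^{O(w+1)}$, where $w$ is the directed
treewidth of $G(\phi)$.
\end{theorem}

\begin{proof}
We first reduce to a single negative clause. We then reduce to the search for
one more chordless cycle in an auxiliary digraph, and finally carry out that
search.

\medskip\noindent\emph{One negative clause.}
An MSS of a subformula $\phi'\subseteq\phi$ extends greedily to an MSS of
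$\phi$, and is recovered by intersecting the latter with $\phi'$. So we are
done as soon as we hold $K$ distinct MSS of one subformula.

Let $c_1,\dots,c_s$ be the negative clauses, and let $\phi_i$ consist of the
facts, the implications and $c_1,\dots,c_i$. The only MSS of $\phi_0$ is
$\phi_0$. If $S$ is an MSS of $\phi_i$, then $S\setminus\{c_i\}$ lies in an MSS
$S'$ of $\phi_{i-1}$, and $S$ is an MSS of $S'\cup\{c_i\}$. We thus obtain the
MSS of $\phi_i$ by solving the problem on each $S'\cup\{c_i\}$ and keeping the
results that are maximal in $\phi_i$. We stop whenever one call or one value of
$i$ yields $K$ solutions, so at most $sK$ calls are made. Since $S'$ is
satisfiable, each of its negative clauses has a variable that is not derivable
from $S'$, nor from any subset of it. Removing these clauses from
$S'\cup\{c_i\}$ does not change the MCS.

We may hence assume that $\phi$ has one negative clause, and that it is
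unsatisfiable. Remove every implication whose premise contains a variable that
is not derivable. Forward chaining uses it in no subformula, so the MCS are
again unchanged. All $n$ variables that still occur are derivable.

\medskip\noindent\emph{Stems and cycles.}
Let $G=G(\phi)$ and let $T$ be the set of variables that have a fact. Every
variable outside $T$ has an implication. Also, $G-T$ is acyclic, since no
vertex on one of its cycles could be the first of that cycle to be derived.

Introduce a new vertex $\rho$, with an arc to each variable of the negative
clause, and regard this clause as the implication of $\rho$. Then $M$ is a
correction set if and only if $\rho$ is not derivable from $\phi\setminus M$. A
\emph{witness} for $M$ is a walk from $\rho$ such that
\begin{itemize}
\item the facts of all its vertices in $T$ belong to $M$; and
\item it is infinite, or its last vertex has no implication in
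$\phi\setminus M$.
\end{itemize}
A set is a correction set if and only if it has a witness. Indeed, a vertex
that is not derivable has no remaining fact, and has either no remaining
implication or an out-neighbor that is not derivable. Conversely, as $\phi$ is
single-head, no vertex of a witness can be the first of the witness to be
derived.

Let $H$ be the digraph on $T\cup\{\rho\}$ with an arc from $t$ to $t'$,
possibly a loop, whenever there is a walk of positive length from $t$ to $t'$
with no inner vertex in $T$. The visits of a witness to $T\cup\{\rho\}$ form a
walk of $H$. Since $G-T$ is acyclic, this walk is infinite if the witness is.
For a set $X$ of vertices of $H$, write $F(X)=\{(v):v\in X\cap T\}$.

A \emph{stem} is a chordless path $P=t_0t_1\dots t_p$ of $H$ with $t_0=\rho$
and $p\geq 0$. Let $H_P$ be the subgraph of $H$ induced by the vertices outside
$P$ that have no arc to $P$ and no arc from $P\setminus\{t_p\}$. Let $B_P$ be
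the set of out-neighbors of $t_p$ in $H_P$. A \emph{$P$-cycle} is a chordless
cycle of $H_P$ that meets $B_P$.

\begin{claim}\label{claim:sound}
Let $P=t_0\dots t_p$ be a stem. The set $M(P)$ formed by $F(P)$ and the
implication of $t_p$, if there is one, is an MCS. So is $F(P\cup C)$ for every
$P$-cycle $C$.
\end{claim}

\begin{claimproof}
Expanding the arcs of $P$ into walks gives a witness for $M(P)$. Consider a
witness for a subset of $M(P)$. Its walk in $H$ stays in $P$, so it follows $P$
and is finite. The variables outside $T$ and the vertices $t_0,\dots,t_{p-1}$
all have an implication outside $M(P)$. So the witness ends at $t_p$, and the
subset is all of $M(P)$.

Following $P$ and then turning around $C$ forever gives a witness for
$F(P\cup C)$. A witness for a subset of $F(P\cup C)$ only visits vertices that
keep an implication, so it is infinite. Every infinite walk from $\rho$ in
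$H[P\cup C]$ visits all of $P\cup C$. So the subset is all of $F(P\cup C)$.
\end{claimproof}

\begin{claim}\label{claim:complete}
For every MCS $M$ there is a stem $P$ such that either $M$ consists of $F(P)$
and at most two other clauses, or $M=F(P\cup C)$ for a $P$-cycle $C$.
\end{claim}

\begin{claimproof}
Suppose first that $M$ has a finite witness. Choose one whose walk
$t_0\dots t_p$ in $H$ is shortest. Then the $t_i$ are distinct, and there is no
arc $t_it_j$ with $j>i+1$. By minimality, $M$ consists of
$F(\{t_0,\dots,t_p\})$ and at most one other clause. If $p=0$ we are done.
Otherwise, there is no arc $t_it_j$ with $j\leq i<p$, as it would give an
infinite witness for $F(\{t_0,\dots,t_i\})$. So $t_0\dots t_{p-1}$ is a stem as
in the first alternative.

Suppose now that $M$ has an infinite witness. Call \emph{lasso} a path
$t_0\dots t_p$ of $H$ from $\rho$, whose facts are in $M$, together with an arc
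$t_pt_q$ where $1\leq q\leq p$. There is a lasso. The facts of any lasso form a
correction set, and hence equal $M$. Thus all lassos have the same vertex set.

Fix a lasso, and consider an arc $t_it_j$ with $i<p$ and $j\neq i+1$. If
$j\leq i$, it yields a lasso missing $t_p$. If $j>i+1$ and $i\neq q-1$, it
yields a lasso missing $t_{i+1}$. So every such arc has $i=q-1$ and $j>q$. If
there is no such arc, then $t_0\dots t_{p-1}$ is a stem as in the first
alternative. If there is one, then
$t_0\dots t_{q-1}t_j\dots t_pt_q\dots t_{j-1}$, with the arc $t_{j-1}t_j$, is
another lasso. The same argument applied to it shows that $t_q$ is the only
out-neighbor of $t_p$ among the $t_i$. Hence $P=t_0\dots t_{q-1}$ is a stem and
$t_q\dots t_p$ is a $P$-cycle.
\end{claimproof}

Every non-empty prefix of a stem is a stem, so backtracking lists the stems in
polynomial time per stem. Distinct stems give distinct sets $M(P)$. If we meet
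$K$ stems, we are therefore done by Claim~\ref{claim:sound}. Otherwise we hold
all the stems, and there are fewer than $K$. We test all sets that consist of
some $F(P)$ and at most two other clauses. By Claims~\ref{claim:sound}
and~\ref{claim:complete}, it remains to find for each stem $P$ either $K$
distinct $P$-cycles or all of them.

We find them one by one. Fix a stem $P$ and a list $\cL$ of fewer than $K$
$P$-cycles, and call a $P$-cycle \emph{new} if it is not in $\cL$. We show how
to find a new cycle, or conclude that there is none, in time $(n+K)^{O(w+1)}$.

\medskip\noindent\emph{Departing from the known cycles.}
For $z\in T$, let $\In(z)=\Out(z)=\{z\}$. For a variable $z\notin T$, let
$\In(z)$ be the set of $t\in T$ from which some walk reaches $z$ without
another visit to $T$. Symmetrically, let $\Out(z)$ be the set of $t\in T$ that
some walk from $z$ reaches without an earlier visit to $T$. For such $z$, the
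digraph $H$ has all arcs from $\In(z)$ to $\Out(z)$.

A chordless cycle of $H$ \emph{touches} $z$ if it meets both $\In(z)$ and
$\Out(z)$. It then has exactly one vertex in $\Out(z)$. This is clear for
$z\in T$, and otherwise holds because each vertex of a chordless cycle has only
one out-neighbor on it.

\begin{claim}\label{claim:forcing}
In time $(n+K)^{O(1)}$ one can compute a family $\cR$ of subsets of $T$ with
the following property. For every new cycle $C$ and every variable $z$, there
is $R\in\cR$ disjoint from $C$ such that every chordless cycle of $H_P-R$ that
touches $z$ is new.
\end{claim}

\begin{claimproof}
Call a path \emph{familiar} if it is obtained by appending at most two vertices
to a possibly empty subpath of a stem or of a cycle in $\cL$. There are
$O(Kn^4)$ familiar paths. For each variable $z$, put in $\cR$ the sets $\In(z)$
and $\Out(z)$, and for each familiar path $Q=q_1\dots q_r$ the set
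\[
  R(z,Q)=\Big(\Out(z)\cup\bigcup_{i<r}N_H^+(q_i)\Big)\setminus\{q_1,\dots,q_r\}.
\]

Let $C$ be new. If it does not touch $z$, then it is disjoint from $\In(z)$ or
from $\Out(z)$, and we take that set for $R$. Otherwise let $q_1$ be its vertex
in $\Out(z)$. Let $Q=q_1\dots q_r$ be the shortest path along $C$ from $q_1$
that meets $B_P$ and is not a subpath of a cycle in $\cL$. It exists: the path
through all of $C$ qualifies, since a chordless cycle is contained in no other.

We check that $Q$ is familiar, and may assume $r\geq3$. By the choice of $Q$,
the path $q_1\dots q_{r-1}$ is a subpath of a cycle in $\cL$, in which case we
are done, or it avoids $B_P$. In the latter case $q_r\in B_P$. Walk backwards
along $C$ from $q_1$ to the first vertex $b\in B_P$. The path along $C$ from
$b$ to $q_{r-2}$ omits $q_{r-1}$, so it is chordless, and it meets $B_P$ only
in $b$. By the definition of $H_P$, appending it to $P$ gives a stem. This stem
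contains $q_1\dots q_{r-2}$, so $Q$ is familiar.

Let $R=R(z,Q)$. We have $C\cap\Out(z)=\{q_1\}$, and
$C\cap N_H^+(q_i)=\{q_{i+1}\}$ for $i<r$. Hence $R$ is disjoint from $C$, and
moreover $\Out(z)\setminus R=\{q_1\}$ and $N_H^+(q_i)\setminus R=\{q_{i+1}\}$.
A chordless cycle of $H_P-R$ that touches $z$ must therefore contain $q_1$ and
then follow $Q$. So it meets $B_P$ and is not in $\cL$.
\end{claimproof}

\noindent\emph{The dynamic program.}
Compute a $k$-decomposition of $G$ with $k\leq 3w+4$, using
Lemma~\ref{lem:decomposition}. A \emph{linkage} is a set of vertices, possibly
empty, that induces in $H_P$ a disjoint union of at most $2k$ paths. Its
\emph{pattern} is the set of pairs formed by the first and last vertices of
these paths. There are at most $(n^2+1)^{2k}$ patterns. A linkage contains at
most $(n^2+1)^{2k}$ linkages, each being a union of at most $2k$ of its
subpaths.

\begin{claim}\label{claim:crossing}
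Let $U$ be a node of the decomposition, with guard $Z$. If a chordless cycle
$C$ of $H_P$ has vertices both in $U$ and outside $U$, then it touches a vertex
of $Z$, and $C\cap U$ is a linkage.
\end{claim}

\begin{claimproof}
Call \emph{excursion} a maximal segment of $C$ outside $U$, together with the
vertices just before and just after it. There is at least one excursion, and
there are as many as there are paths in $C\cap U$. Expanding the arcs of an
excursion gives a walk of $G$ that has its ends in $U$ and is not contained in
$U$. So this walk visits some $z\in Z$, and the excursion meets both $\In(z)$
and $\Out(z)$. Thus $C$ touches $z$, and the excursion contains the unique
vertex of $C\cap\Out(z)$. A vertex lies on at most two excursions, so there are
at most $2|Z|$ of them.
\end{claimproof}

A family $\cF$ of subsets of $U$ \emph{represents} $U$ if, for every new cycle
$C$, there is a new cycle $C'$ with
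\[
  C'\setminus U\subseteq C \qquad\text{and}\qquad C'\cap U\in\cF .
\]
We process the nodes $U$ from the leaves up, and compute a family $\cF(U)$ of
linkages as follows.
\begin{enumerate}
\item If $U$ is a leaf, let $\cG$ consist of the subsets of $U\cap V(H_P)$. If
$U$ has children $U_1$ and $U_2$, let
$\cG=\{X_1\cup X_2: X_1\in\cF(U_1),\ X_2\in\cF(U_2)\}$.
\item If a member of $\cG$ is a new cycle, return it and stop.
\item For each pattern $E$ and each union $R$ of at most $k$ members of $\cR$,
select one linkage of $\cG$ that has pattern $E$ and is disjoint from $R$, if
there is one.
\item Let $\cF(U)$ consist of the empty set and of all linkages contained in a
selected one.
\end{enumerate}
The size of $\cF(U)$ is at most $1+(n^2+1)^{4k}(|\cR|+1)^k$ at every node, and
there are $2n-1$ nodes. So the procedure takes time $(n+K)^{O(w+1)}$.

\begin{claim}\label{claim:represent}
If the procedure computes $\cF(U)$, then $\cF(U)$ represents $U$.
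\end{claim}

\begin{claimproof}
We use induction, and first show that $\cG$ represents $U$. This is clear at a
leaf. At an inner node, let $C$ be new. As $\cF(U_1)$ represents $U_1$, there
is a new cycle $C_1$ with $C_1\setminus U_1\subseteq C$ and
$C_1\cap U_1\in\cF(U_1)$. As $\cF(U_2)$ represents $U_2$, there is a new cycle
$C_2$ with $C_2\setminus U_2\subseteq C_1$ and $C_2\cap U_2\in\cF(U_2)$. The
set $C_2\cap U_1$ is contained in the linkage $C_1\cap U_1$, so it is not all
of $C_2$. It is thus a linkage, being either empty or covered by
Claim~\ref{claim:crossing}. By Step~4, it belongs to $\cF(U_1)$. Hence
$C_2\cap U\in\cG$, and $C_2\setminus U\subseteq C$.

It now suffices to consider a new cycle $C$ with $C\cap U\in\cG$. Since Step~2
did not stop the procedure, $C\not\subseteq U$. If $C\cap U$ is empty, take
$C'=C$. Otherwise $C\cap U$ is a linkage by Claim~\ref{claim:crossing}, and we
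let $E$ be its pattern. For each $z$ in the guard $Z$ of $U$, let $R_z$ be the
set given by Claim~\ref{claim:forcing} for $C$ and $z$. Put
$R=\bigcup_{z\in Z}R_z$. As $C\cap U$ is a candidate for $E$ and $R$ in Step~3,
some linkage $X\subseteq U$ with pattern $E$ and disjoint from $R$ was
selected.

Replace each path of $C\cap U$ by the path of $X$ that has the same ends. This
gives a closed walk of positive length in $X\cup(C\setminus U)$, so this set
contains a chordless cycle $C'$. Both $X$ and $C\setminus U$ are acyclic, so
$C'$ has vertices in each. By Claim~\ref{claim:crossing}, it touches some
$z\in Z$, and $C'\cap U$ is a linkage. Since $X$ and $C$ avoid $R_z$, so does
$C'$, and therefore $C'$ is new. Finally, $C'\setminus U\subseteq C$, and
$C'\cap U\subseteq X$ belongs to $\cF(U)$.
\end{claimproof}

If the procedure never returns a cycle, then a family of linkages represents
the root $V(G)$. Linkages are acyclic, so no new cycle exists. The procedure is
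therefore correct. It is run at most $K$ times for each of fewer than $K$
stems, which gives the announced running time.
\end{proof}

\begin{corollary}\label{cor:horn}
For every fixed $w$, on single-head Horn expressions whose dependency digraph
has directed treewidth at most $w$, \anotherprob{} can be solved in polynomial
time and \enumprob{} in incremental-polynomial time.
\end{corollary}

\begin{proof}
Given $\cS$, apply Theorem~\ref{thm:main} with $K=|\cS|+1$. The result contains
an MSS outside $\cS$ whenever one exists. To enumerate, start from the empty
list and repeat.
\end{proof}

\begin{corollary}\label{cor:cycles}
For every fixed $w$, the chordless cycles of a digraph of directed treewidth at
most $w$ can be enumerated in incremental-polynomial time.
\end{corollary}

\begin{proof}
Output the loops and delete their vertices. Then delete sinks as long as there
are some. If the remaining digraph $D$ is not empty, apply
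Corollary~\ref{cor:horn} to $\phi(D)$. By Lemma~\ref{lem:cycles}, only
$|V(D)|+1$ of the solutions have to be discarded.
\end{proof}

\section{The lower bound}

We now show that the width cannot be removed from the exponent. The reduction
is that of~\cite{DJM26}, modified so that all cycles pass through a few
vertices.

\begin{theorem}\label{thm:lower}
On the single-head expressions $\phi(D)$, \anotherprob{} is
$\mathsf{W}[1]$-hard when parameterized by the minimum size of a feedback
vertex set of $D$, and hence when parameterized by the directed treewidth of
$D$.
\end{theorem}

\begin{proof}
Let $\Gamma$ be a graph whose vertices are partitioned into non-empty
independent sets $V_1,\dots,V_k$, with $k\geq3$. Deciding whether $\Gamma$ has
an independent set with one vertex in each part is $\mathsf{W}[1]$-hard for the
parameter $k$~\cite{FHRV09}.

The digraph $D$ has vertices $h_1,\dots,h_k$ and, for each $v\in V_i$, two
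vertices $a_v,b_v$ with arcs $a_vh_i$ and $h_ib_v$. It also has an arc $b_ua_v$
in each of the following cases:
\begin{enumerate}
\item $u$ and $v$ are distinct vertices of the same part;
\item $u$ and $v$ are adjacent in $\Gamma$;
\item $u\in V_i$ and $v\in V_{i+1}$, indices being taken modulo $k$.
\end{enumerate}
Then $D$ has no loops and no sinks, and $\{h_1,\dots,h_k\}$ is a feedback
vertex set.

Every cycle of $D$ is a succession of triples $a_uh_ib_v$ with distinct indices
$i$. Let $C$ be a chordless cycle. If one of its triples has $u\neq v$, then
this triple is a cycle, so $C$ has length~$3$. Otherwise each triple stands for
one vertex of $\Gamma$. If two of these vertices are adjacent, then their
triples form a cycle, so $C$ has length~$6$. If no two are adjacent, then all
arcs between the triples are of the third kind, so these vertices form an
independent set meeting every part. Conversely, such an independent set gives a
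chordless cycle of length $3k\geq 9$.

Let $\cS$ consist of the MSS of $\phi(D)$ that correspond, in
Lemma~\ref{lem:cycles}, to the negative clause, to the pairs, and to the
chordless cycles of length at most~$6$. It can be computed in polynomial time,
and it misses an MSS if and only if $\Gamma$ has the required independent set.
\end{proof}

\begin{corollary}
Unless $\mathsf{FPT}=\mathsf{W}[1]$, neither the MSS of single-head Horn
expressions nor the chordless cycles of digraphs can be enumerated in total
time $f(w)\cdot(\ell+N)^{O(1)}$, where $f$ is computable, $w$ is the directed
treewidth, $\ell$ is the input size and $N$ is the number of solutions.
\end{corollary}

\begin{proof}
We may assume that $f$ is non-decreasing. Run such an algorithm on $\phi(D)$,
or on $D$, for the time it is allowed when $w=k$ and $N=|\cS|$. Then $\Gamma$
has the required independent set if and only if the algorithm has not stopped
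by then, or has produced a solution corresponding to a cycle of length greater
than~$6$.
\end{proof}

We end by recalling why the usual backtracking test, which asks whether a given
chordless path extends to a chordless cycle, is not available here;
compare~\cite{Lub88,DGG23}. Given a CNF formula, arrange the following layers
in a circle: a vertex $h$; for each clause, a layer with one vertex per literal
occurrence; a vertex $v$; and for each variable $x$, a layer
$\{x,\overline{x}\}$. Add all arcs from each layer to the next, and an arc from
each occurrence to the opposite literal in its variable's layer. Deleting $h$
leaves an acyclic digraph. A cycle through $v$ picks one occurrence per clause
and one truth value per variable, and it is chordless exactly when all picked
occurrences are true. So the test is $\mathsf{NP}$-complete even for a
one-vertex path in a digraph of directed treewidth one, a class of digraphs to
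which Corollary~\ref{cor:cycles} applies.

\end{document}
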